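\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumptionA}{Assumption A}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\LL}{\mathcal L}
\newcommand{\Stwo}{\mathcal S^2}
\newcommand{\RR}{\mathfrak R_\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\esssup}{\operatorname*{ess\,sup}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Stability Limits for Optimal Domineering Claims}
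\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A reward process usually has many optimal domineering claims. We ask how
continuously one of them can be chosen as a function of the reward.
In a Brownian--Poisson filtration, for every Lipschitz driver that vanishes
at the origin and satisfies a comparison condition, every choice has
modulus of continuity at least $c\,\delta\sqrt{\log(1/\delta)}$ in
$\mathcal S^2$, even on continuous rewards with values in $[0,1]$.
In particular, no choice is Lipschitz.
For the linear expectation this is sharp up to the power of the logarithm:
on all optional rewards bounded by one, we construct a choice with modulus
$C\delta\log^{5/2}(4/\delta)$. The usual choice, given by the Doob--Meyer
decomposition, is no better than H\"older of order $1/2$.
Still for the linear expectation, no choice is continuous when rewards and
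claims are both measured in the uniform norm.
\end{abstract}

\maketitle

\section{Introduction}

An optimal stopping problem can be approached from two sides. The holder
of a reward looks for the best time to collect it, while the seller looks
for the cheapest martingale that covers it at all times. The second point
of view underlies the dual methods of Rogers~\cite{Rogers} and the
domineering claims of Jamshidian~\cite{Jam}.

Bouhadou, Lamhadoul and Ouknine~\cite{BLO} develop it for the nonlinear
evaluation $\mathcal E^f$ defined by a backward stochastic differential
equation (BSDE) with jumps. A domineering claim for a reward $Y$ is then a
strong $\mathcal E^f$-martingale $D\geq Y$. It is \emph{optimal} if
\[
D_0=\sup_\tau\mathcal E^f_{0,\tau}(Y_\tau).
\]
They give two constructions. When $f=0$, the first
\cite[Theorem~4.2]{BLO} is the martingale with terminal value
$\esssup_\tau Y_\tau$. It is a Lipschitz function of $Y$ in $\Stwo$, by
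Doob's inequality, but it is not optimal in general. The second
\cite[Proposition~4.7]{BLO} is optimal. It is driven by the martingale part
of the reflected BSDE, for which the classical stability estimate in the
obstacle is only of H\"older order $1/2$; see El Karoui et
al.~\cite[Proposition~3.6]{EKPPQ}, and Barlow and Protter~\cite{BP} for
the stability of semimartingale decompositions.

This martingale part is only one of many possible choices. El Karoui and
Meziou~\cite{EM} obtain another from a max-plus decomposition.
Schoenmakers, Zhang and Huang~\cite{SZH} study optimal dual martingales
and a form of stability in which the reward is fixed. Attainment for
irregular rewards in incomplete markets is treated in~\cite{BFO}. We know
of no estimate better than order $1/2$, for any choice of optimal claim,
that holds uniformly over bounded rewards.

This paper asks whether the advantages of the two constructions
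of~\cite{BLO} can be combined. A \emph{selection} is any map $\Phi$ that
assigns an optimal claim to each reward of a given class. Put
\[
\omega_\Phi(\delta)=\sup\bigl\{\|\Phi(Y)-\Phi(Y')\|_{\Stwo}:
\|Y-Y'\|_\infty\leq\delta\bigr\},
\]
where $Y,Y'$ range over continuous rewards with values in $[0,1]$.
Our first result answers the question in the negative. In a
Brownian--Poisson filtration, for every Lipschitz driver with
$f(t,0,0,0)=0$ that satisfies the comparison condition, and for every
selection,
\begin{equation}\label{eq:lower}
\boxed{\ \omega_\Phi(\delta)\geq\frac{\delta}{3}
\sqrt{\lfloor\log_4(1/\delta)\rfloor},\qquad 0<\delta\leq\tfrac14.\ }
\end{equation}
The reason is that an optimal claim starts with no surplus over the Snell
envelope, and has to follow every fluctuation that is large compared with
the surplus gathered so far. It therefore records one fluctuation at each
of about $\log(1/\delta)$ scales.

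Our second result shows that, for $f=0$, the loss is no more than
logarithmic. There is a selection on all optional rewards bounded by one
such that
\begin{equation}\label{eq:upper}
\boxed{\ \|\Phi(Y)-\Phi(Y')\|_{\Stwo}\leq C\,\delta\,\log^{5/2}(4/\delta),
\qquad\delta=\|Y-Y'\|_{\Stwo}.\ }
\end{equation}
The constant is universal, the filtration may be general, and no regularity
in time is required. Thus the exponent $1/2$, which cannot be improved for
the claim of~\cite{BLO}, can be replaced by every exponent below $1$, and
not by $1$. We also show, for $f=0$, that no selection is continuous in
the uniform norm. We do not determine the best power of the logarithm,
which lies in $[1/2,5/2]$, and we do not prove \eqref{eq:upper} for
nonlinear drivers.

Some of the ingredients have precedents. There is no Lipschitz selector on
all closed bounded convex subsets of an infinite-dimensional Banach
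space~\cite{PY}, although this does not decide the question for a
particular family of sets. Kumabe and Yoshida~\cite{KY} study a related
selection problem for cooperative games. The proof of \eqref{eq:lower}
compares long edges of a grid with short diagonals, as in metric
cotype~\cite{MN}. The proof of \eqref{eq:upper} uses a smooth exponential
penalty of the kind found in entropy-regularized stopping~\cite{Dong,CFL}.
We run this penalty on a clock made from the Snell envelope itself, by
means of the play operator~\cite{KP}, which is closely related to truncated
variation~\cite{Lo}. The precision of the penalty is then tied to the
running maximum of the surplus.

Section~2 fixes the setting. Section~3 constructs an approximation of the
Snell envelope with a stable martingale part. Section~4 proves
\eqref{eq:lower}, which does not use Section~3, then gives the examples and
proves \eqref{eq:upper}.

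\section{Probabilistic framework and \texorpdfstring{$f$}{f}-expectation}

Let $(\F_t)_{0\leq t\leq T}$ be the augmented filtration of a Brownian
motion $W$ and an independent Poisson random measure with intensity
$dt\,\nu(de)$ and compensated measure $\widetilde N$. Stopping times take
values in $[0,T]$. For an optional process $X$, the norms $\|X\|_{\Stwo}$
and $\|X\|_\infty$ are the $L^2$ and $L^\infty$ norms of
$\esssup_\tau|X_\tau|$.

The driver $f(t,y,z,u)$ is predictable, is uniformly Lipschitz in
$(y,z,u)\in\mathbb R^2\times L^2_\nu$, and satisfies $f(t,0,0,0)=0$.
For a stopping time $\tau$ and $\eta\in L^2(\F_\tau)$, let $(X,Z,U)$ be the
square-integrable solution on $[0,\tau]$ of
\[
-dX_t=f(t,X_t,Z_t,U_t)\,dt-Z_t\,dW_t-\int U_t(e)\,\widetilde N(dt,de),
\qquad X_\tau=\eta,
\]
and put $\mathcal E^f_{\sigma,\tau}(\eta)=X_\sigma$. The standard a priori
estimate (see~\cite{QS}) bounds
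$\E\int_0^\tau(X_t^2+Z_t^2+\|U_t\|_\nu^2)\,dt$ by a constant times
$\E\eta^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:short}
\E\int_0^{\tau\wedge\theta}|f(t,X_t,Z_t,U_t)|\,dt
\leq C_f\sqrt\theta\,\|\eta\|_2,\qquad 0<\theta\leq T,
\end{equation}
where $C_f$ depends only on $T$ and the Lipschitz constant.

We keep the comparison condition of~\cite{BLO}.

\begin{assumptionA}
There is a jointly measurable, predictable family
$\gamma=\gamma_t^{y,z,u_1,u_2}\geq-1$, bounded in $L^2_\nu$, such that
$f(t,y,z,u_1)-f(t,y,z,u_2)\geq\langle\gamma,u_1-u_2\rangle_\nu$.
\end{assumptionA}

\begin{definition}[Optimal claim]
An \emph{optimal claim} for $Y\in\Stwo$ is a process $D\in\Stwo$ such that
$D_\sigma=\mathcal E^f_{\sigma,\tau}(D_\tau)$ and $D_\tau\geq Y_\tau$ for
all stopping times $\sigma\leq\tau$, and
$D_0=\sup_\tau\mathcal E^f_{0,\tau}(Y_\tau)$.
\end{definition}

Every left-limited, right-upper semicontinuous reward in $\Stwo$ has an
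optimal claim \cite[Proposition~4.7]{BLO}. Assumption~A serves only to
guarantee this. No measurability is required of a selection.

\section{Regularization of the Snell envelope}

This section concerns the linear expectation on a finite probability space
with filtration $(\G_k)_{0\leq k\leq N}$, all points having positive mass.
A bounded supermartingale $R$ plays the role of the Snell envelope. The
letter $C$ denotes universal constants. In particular, they depend neither
on $N$ nor on the space.

\subsection{Drift and energy on stochastic intervals}

Write $\E_k=\E[\,\cdot\mid\G_k]$. For an adapted process $U$, set
$\Delta U_k=U_k-U_{k-1}$, $U_k^*=\max_{i\leq k}|U_i|$,
$\|U\|_*=\|U_N^*\|_2$ and, for $k<N$,
\[
\LL U_k=U_k-\E_kU_{k+1},\qquad
\partial U_{k+1}=U_{k+1}-\E_kU_{k+1},\qquad
v_k(U)=\E_k(\partial U_{k+1})^2.
\]
An \emph{interval} is a random set $I=\{k:\sigma\leq k<\tau\}$, where
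$\sigma\leq\tau\leq N$ are stopping times. For adapted $\mu\geq0$, put
\[
[\mu]_I=\max_l\Bigl\|\E_l\sum_{k\in I,\ k\geq l}\mu_k\Bigr\|_\infty .
\]
We omit the subscript when $I=\{0,\dots,N-1\}$.

\begin{lemma}\label{lem:basic}
The following hold on every interval $I$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $\rho\geq0$ is adapted and nondecreasing, then
$\E\sum_I\rho_k\mu_k\leq[\mu]_I\,\E\rho_N$.
\item $\E_l\sum_{k\in I,\,k\geq l}\LL U_k
=\E_l[U_{\sigma\vee l}-U_{\tau\vee l}]$.
\item $v(U)\leq2U\LL U-\LL(U^2)$.
\item If $R,V$ are supermartingales and $0\leq R-V\leq b$, then
\[
[\LL V]_I\leq b+[\LL R]_I,\qquad [v(R-V)]_I\leq b^2+2b[\LL R]_I .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), write $\rho_k=\sum_{l\leq k}\Delta\rho_l$ with $\rho_{-1}=0$, and
condition the $l$th term on $\G_l$. Assertion (ii) is optional sampling.
The two sides of (iii) differ by $(\LL U)^2$. For (iv), apply (ii) and
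(iii) to $g=R-V$, noting that $g\LL g\leq b\LL R$.
\end{proof}

For $0<\varepsilon\leq1$, let $\RR$ be the convex set of supermartingales
with $|R|\leq1$ and $|\Delta R|\leq\varepsilon$. We shall differentiate
along segments $R^s=(1-s)R^0+sR^1$ in $\RR$. A dot denotes the derivative
in $s$, and from now on $\rho_k=\dot R_k^*$.

\subsection{An intrinsic clock}

For $R\in\RR$ and $0<r\leq1$, let $\xi^r$ be the process that moves only
when it must in order to stay in $[R,R+r]$, and let $c^r$ record its
descents:
\[
\xi^r_0=R_0,\quad c_0^r=0,\qquad
\xi^r_k=(\xi^r_{k-1}\vee R_k)\wedge(R_k+r),\quad
c^r_k=(\xi^r_{k-1}-\xi^r_k)^+ .
\]

\begin{lemma}[Perturbation of the clock]\label{lem:clock}
We have $c^r\leq\varepsilon$ and $[c^r]\leq6/r$. Let $0<\beta<r$. Along a
segment, for all but finitely many $s$, there is an adapted process $e$
with $e_0=0$ and
\[
|e_k|\leq5\rho_k,\qquad
|\dot c^{\,r}_k-\Delta e_k|\leq4\rho_k\,c_k^{r-\beta}/\beta .
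\]
\end{lemma}

\begin{proof}
Write $\xi=\xi^r$, $c=c^r$ and $c'=c^{r-\beta}$.

\step{Step 1: Size.}
Let $z=\xi-R$ and $y=z_{k-1}-\Delta R_k$. Then $z_k$ is the point of
$[0,r]$ nearest to $y$, and $c_k=(y-r)^+\leq\varepsilon$. Hence
$y^2\geq z_k^2+2rc_k$, that is,
\[
2rc_k\leq z_{k-1}^2-z_k^2-2z_{k-1}\Delta R_k+(\Delta R_k)^2 .
\]
We have $[\LL R]\leq2$ and
$(\Delta R_k)^2=\Delta(R^2)_k-2R_{k-1}\Delta R_k$. Summing gives
$2r\,\E_l\sum_{k>l}c_k\leq r^2+4r+5\leq10$, and so $[c]\leq6/r$.

\step{Step 2: Differentiation.}
Call $k$ an \emph{up time} if $k=0$ or $\xi_{k-1}<R_k$, and a
\emph{down time} if $\xi_{k-1}>R_k+r$. All these quantities are piecewise
affine in $s$, so the classification is locally constant outside a finite
set of values of $s$. There $\dot\xi_k=\dot R_k$ at up and down times, and
$\dot\xi_k=\dot\xi_{k-1}$ otherwise. Thus $|\dot\xi_k|\leq\rho_k$.

Let $\iota_k=1$ if the last up or down time not exceeding $k$ is a down
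time, and $\iota_k=0$ otherwise. Then
\[
\dot c_k=-\iota_k\Delta\dot\xi_k=-\Delta(\iota\dot\xi)_k+p_k,
\qquad p_k=\dot\xi_{k-1}\Delta\iota_k .
\]
Define $q_0=0$, $q_k=q_{k-1}\exp(-c'_k/\beta)+p_k$ and $e=q-\iota\dot\xi$.
This gives
\[
\dot c_k-\Delta e_k=q_{k-1}\bigl(1-\exp(-c_k'/\beta)\bigr),
\]
so it suffices to show that $|q_k|\leq4\rho_k$.

\step{Step 3: Changes of direction.}
Suppose that $\iota$ changes from $0$ to $1$ at time $d$, and let $u$ be the
last up time before $d$. Then $R_u=\xi_{d-1}>R_d+r$, and therefore
\[
\sum_{u<i\leq d}c'_i\geq\xi^{r-\beta}_u-\xi^{r-\beta}_d
\geq R_u-(R_d+r-\beta)>\beta .
\]
If $l_1<l_2<\cdots$ are the times at which $\iota$ changes, it follows that
the sum of $c'$ over $(l_j,l_{j+2}]$ is at least $\beta$. Consequently,
\[
|q_k|\leq\rho_k\sum_{j:\,l_j\leq k}
\exp\Bigl(-\frac1\beta\sum_{l_j<i\leq k}c'_i\Bigr)
\leq2\rho_k\sum_{j\geq0}\exp(-j)\leq4\rho_k .\qedhere
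\]
\end{proof}

\subsection{A penalized equation}

We now approximate $R$ within $b$ by a supermartingale whose martingale
part is almost Lipschitz in $R$ on intervals where the drift of $R$ is
comparable to $b$.

\begin{proposition}[Regularization at one scale]\label{prop:smooth}
Let $0<b\leq1/4$ and $\varepsilon\leq b/3$. To each $R\in\RR$ one can
assign a supermartingale $V=\mathsf V_b(R)$ with $R-b\leq V\leq R$, in such
a way that $\mathsf V_b(0)=0$ and the following holds. Along any segment,
$s\mapsto\mathsf V_b(R^s)$ is Lipschitz. For all but finitely many $s$,
every $\ell\geq b$, and every interval $I$ with $[\LL R^s]_I\leq\ell$,
\begin{equation}\label{eq:smooth}
\E\sum_{k\in I}v_k(\dot V)\leq C\,\frac{\ell}{b}\,\log^2(1/b)\,
\|\dot R\|_*^2 .
\end{equation}
\end{proposition}

\begin{proof}
Put $m=\lceil3\log_2(1/b)\rceil\geq6$, $\beta=b/(3m)$ and
$\alpha=2^{-m}\leq b^3$. Define
\[
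c=\sum_{i=2}^m2^{i-m}c^{i\beta},\qquad
\varphi(x)=\log\bigl(1-\alpha+\alpha\exp(x/\beta)\bigr).
\]
The function $\varphi$ is smooth, increasing and convex, with
$\varphi(0)=0$ and $\beta\varphi'=1-(1-\alpha)\exp(-\varphi)$. Hence, for
$0\leq x\leq b$,
\begin{equation}\label{eq:phi}
0\leq\varphi(x)\leq3m,\qquad\varphi(x)\leq x\varphi'(x),\qquad
\beta\varphi'(x)\leq\min\{1,\alpha+\varphi(x)\}.
\end{equation}
Also $\varphi(x)\geq m(1-\log2)\geq1$ for $x\geq b/3$.

\step{Step 1: Construction.}
Define $V$ backwards by
\begin{equation}\label{eq:V}
V_N=R_N,\qquad V_k-c_k\varphi(R_k-V_k)=\E_kV_{k+1}.
\end{equation}
The left side has derivative at least $1$ in $V_k$. So the solution is
unique, depends smoothly on $(R,c)$, and satisfies the comparison principle
by backward induction. In particular it is Lipschitz in $s$, and it
vanishes when $R=0$.

Since $R$ is a supersolution, $V\leq R$, and hence $\LL V\geq0$. Next let
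$U=\xi^{b/3}+c^{b/3}-b$. Then $b/3\leq R-U\leq b$ and $c\geq c^{b/3}$, so
\[
U_k-c_k\varphi(R_k-U_k)\leq\xi_k^{b/3}-b\leq\E_kU_{k+1}.
\]
Thus $U$ is a subsolution, and $V\geq U\geq R-b$.

\step{Step 2: Linearization.}
Fix $s$ outside the exceptional sets of Lemma~\ref{lem:clock} for the
widths $r=i\beta$. Write $R=R^s$ and
\[
g=R-V,\quad a=\LL R,\quad\phi=\varphi(g),\quad
\kappa=c\phi=\LL V,\quad\lambda=c\varphi'(g).
\]
Summing that lemma over $i$ gives an adapted $e$, with $e_{-1}=e_0=0$, such
that
\[
|e|\leq10\rho,\qquad|\dot c-\Delta e|\leq8\rho\,(c+2\alpha c^\beta)/\beta .
\]
Differentiating \eqref{eq:V} gives
$\LL\dot V=\lambda(\dot R-\dot V)+\phi\dot c$. Set
$w_k=\dot V_k+\phi_ke_{k-1}$. Then $w_N=\dot R_N$ and
\begin{equation}\label{eq:w}
(\LL+\lambda)w=F,\qquad
F_k=\lambda_k(\dot R_k+\phi_ke_{k-1})+\phi_k(\dot c_k-\Delta e_k)
+e_k\LL\phi_k .
\end{equation}
By \eqref{eq:phi}, $\lambda\leq(\kappa+\alpha c)/\beta$ and
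$\lambda\phi\leq\kappa/\beta$. By convexity,
$\LL\phi\leq\varphi'(g)(a-\kappa)\leq a/\beta$, so that
$|\LL\phi|\leq2a/\beta-\LL\phi$. Therefore $|F|\leq C\rho\mu$, where
\[
\mu=\frac{\kappa+2a}{\beta}-\LL\phi+\mu^0\geq0,\qquad
\mu^0=\frac{\alpha(c+mc^\beta)}{\beta}.
\]
Lemma~\ref{lem:clock} gives
$[\mu^0]\leq C\alpha m/\beta^2\leq Cbm^3\leq C$. With
Lemma~\ref{lem:basic}(ii) and (iv), we obtain
\begin{equation}\label{eq:mu}
[\mu]_I\leq Cm\ell/b .
\end{equation}

\step{Step 3: A maximal estimate.}
The solution of $(\LL+\lambda)u=h$ with $u_N=0$ is
\[
(Gh)_k=\E_k\sum_{l=k}^{N-1}h_l\prod_{i=k}^l(1+\lambda_i)^{-1}.
\]
The operator $G$ is positive, $G\mu^0\leq[\mu^0]$, and $G\lambda\leq1$ by
telescoping. Since $\kappa\leq\lambda g$ by \eqref{eq:phi}, we have
$G\kappa\leq b$. For the same reason
$(\LL+\lambda)g=a-\kappa+\lambda g\geq a$, so $Ga\leq g\leq b$. Finally,
$G(-\LL\phi)=G(\lambda\phi)-\phi\leq3m$. Altogether, $G\mu\leq Cm$.
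Decomposing $\rho$ into its increments, we get
\[
G(\rho\mu)_k\leq\rho_k(G\mu)_k+\E_k\sum_{i>k}\Delta\rho_i\,(G\mu)_i
\leq Cm\,\E_k\rho_N .
\]
The terminal value in \eqref{eq:w} contributes at most $\E_k\rho_N$ to
$|w_k|$. Hence $|w_k|\leq Cm\,\E_k\rho_N$, and Doob's inequality yields
$\|w\|_*\leq Cm\|\dot R\|_*$.

\step{Step 4: The energy estimate.}
By \eqref{eq:w}, $w\LL w\leq wF\leq Cw^*\rho\mu$.
Lemma~\ref{lem:basic}(i)--(iii) and \eqref{eq:mu} give
\[
\E\sum_Iv_k(w)\leq\|w\|_*^2+C[\mu]_I\|w\|_*\|\dot R\|_*
\leq Cm^2\frac\ell b\|\dot R\|_*^2 .
\]
Since $\varphi$ is $1/\beta$-Lipschitz, $v(\phi)\leq v(g)/\beta^2$. So
Lemma~\ref{lem:basic}(i) and (iv) give
\[
\E\sum_Ie_k^2v_k(\phi)\leq C\frac{b\ell}{\beta^2}\|\dot R\|_*^2
\leq Cm^2\frac\ell b\|\dot R\|_*^2 .
\]
As $\partial\dot V_{k+1}=\partial w_{k+1}-e_k\partial\phi_{k+1}$, this
proves \eqref{eq:smooth}.
\end{proof}

\section{Domineering claims and the stability results}

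\subsection{A lower bound for every selection}

We return to the setting of Section~2. Given times $0=t_0<t_1<\dots<t_n$,
put
\begin{equation}\label{eq:signs}
\zeta_k=\operatorname{sgn}(W_{t_k}-W_{t_{k-1}}),\qquad
M^k_t=\E[\zeta_k\mid\F_t].
\end{equation}
The $\zeta_k$ are independent symmetric signs. The martingale $M^k$ is
continuous, vanishes up to $t_{k-1}$, and equals $\zeta_k$ from $t_k$ on.

\begin{theorem}[No Lipschitz selection]\label{thm:lower}
Let $f$ be a Lipschitz driver satisfying Assumption~A and $f(t,0,0,0)=0$.
Every selection $\Phi$ on the continuous rewards with values in $[0,1]$
satisfies \eqref{eq:lower}.
\end{theorem}

\begin{proof}
Fix $\delta$. We may assume that $\omega_\Phi(\delta)<\infty$. Joining $0$
to $Y$ in $\lceil1/\delta\rceil$ equal steps, we see that
\begin{equation}\label{eq:bounded}
\|\Phi(Y)\|_{\Stwo}\leq\|\Phi(0)\|_{\Stwo}
+\lceil1/\delta\rceil\,\omega_\Phi(\delta)
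\end{equation}
for every reward in the class.

\step{Step 1: A box of rewards.}
Let $n=\lfloor\log_4(1/\delta)\rfloor$, $\eta=\delta/2$ and
$h_k=4^{k-1}\eta$. For $0<\theta<T$, put $t_k=k\theta/(n+1)$ for
$0\leq k\leq n+1$. Let $\chi_k$ equal $1$ on $[0,t_k]$, equal $0$ on
$[t_{k+1},T]$, and be affine in between. For $x\in\prod_{k=1}^n[-h_k,h_k]$,
define
\begin{equation}\label{eq:Yx}
Y^x_t=\sum_{k=1}^n\chi_k(t)\,(h_k+x_kM^k_t).
\end{equation}
This is a continuous supermartingale that vanishes on $[\theta,T]$, and
$0\leq Y^x\leq2\sum_kh_k\leq1$. At any time, at most two of the products
$\chi_kM^k$ are nonzero. Hence
\begin{equation}\label{eq:Yprop}
\|Y^x-Y^{x'}\|_\infty\leq2\max_k|x_k-x_k'|.
\end{equation}
Moreover, $Y^x_{t_k}=Y^x_0-\sum_{i<k}h_i+x_k\zeta_k$.

\step{Step 2: Every coordinate is recorded.}
Let $D^x=\Phi(Y^x)$. Below, $o(1)$ refers to $\theta\to0$ with $\delta$
fixed, and is uniform in $x$. For a stopping time $\tau$, the BSDE with
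terminal value $Y^x_\tau$ has the zero solution on $(\theta,\tau]$. So
\eqref{eq:short} gives
$\mathcal E^f_{0,\tau}(Y^x_\tau)\leq\E Y^x_\tau+C_f\sqrt\theta$, and
therefore $D^x_0\leq Y^x_0+o(1)$.

By \eqref{eq:short} and \eqref{eq:bounded}, on $[0,\theta]$ the process
$D^x$ is a martingale plus a process of expected total variation $o(1)$.
Since $D^x\geq Y^x$,
\[
\E|D^x_{t_k}-Y^x_{t_k}|=\E[D^x_{t_k}-Y^x_{t_k}]
\leq\sum_{i<k}h_i+o(1)\leq\frac{h_k}3+o(1).
\]
Also $\E[Y^x_{t_k}\zeta_k]=x_k$ and
$\E[(D^x_\theta-D^x_{t_k})\zeta_k]=o(1)$. Thus
$\psi_k(x)=\E[D^x_\theta\zeta_k]$ satisfies
\begin{equation}\label{eq:record}
|\psi_k(x)-x_k|\leq h_k/3+o(1).
\end{equation}

\step{Step 3: A random diagonal.}
Divide $[-h_k,h_k]$ into $2h_k/\eta$ intervals of length $\eta$. Choose
$u_k$ uniformly among their midpoints and $\sigma_k$ uniformly in
$\{-1,1\}$, all independently, and write $\mathbf A$ for the average over
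these finitely many choices. Put $x^\pm=u\pm\eta\sigma/2$. The symmetry
$\sigma\mapsto-\sigma$ gives
\[
\mathbf A\bigl[\sigma_k(\psi_k(x^+)-\psi_k(x^-))\bigr]
=2\mathbf A[\sigma_k\psi_k(x^+)].
\]
Fix the other coordinates of $x^+$ and average over $(u_k,\sigma_k)$. The
right side telescopes to
\[
\frac{\eta}{2h_k}\bigl(\psi_k|_{x_k=h_k}-\psi_k|_{x_k=-h_k}\bigr)
\geq\frac{2\eta}{3}-o(1),
\]
by \eqref{eq:record}. Summing over $k$, we find a choice of $(u,\sigma)$
for which
\[
\frac{n\delta}{3}-o(1)\leq
\E\Bigl[(D^{x^+}_\theta-D^{x^-}_\theta)\sum_k\sigma_k\zeta_k\Bigr]
\leq\sqrt n\,\omega_\Phi(\delta).
\]
The last inequality uses Cauchy--Schwarz and \eqref{eq:Yprop}.
Let $\theta\to0$.
\end{proof}

The same rewards show that the usual optimal claim is far from this bound.

\begin{example}[The Doob--Meyer claim]
Let $f=0$, and take $h_k=1/(2n)$ for all $k$ in \eqref{eq:Yx}. Each $Y^x$ is
its own Snell envelope. The claim of \cite[Proposition~4.7]{BLO} is its
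martingale part, $\frac12+\sum_kx_kM^k$. For $x=0$ and
$x'=(h_1,\dots,h_n)$, the rewards are at uniform distance at most $1/n$,
while the terminal values of the claims are at $L^2$ distance
$1/(2\sqrt n)$. So this selection is not H\"older of any order above $1/2$.
\end{example}

In the uniform norm, even continuity is impossible.

\begin{proposition}[Discontinuity in the uniform norm]
Let $f=0$, let $D$ be any optimal claim for $Y_t=-t/T$, and let $n\geq1$.
There is a continuous reward $Y'$, with $|Y'|\leq1$ and
$\|Y-Y'\|_\infty\leq2/n$, all of whose optimal claims $D'$ satisfy
$\|D-D'\|_\infty\geq1$.
\end{proposition}

\begin{proof}
Use \eqref{eq:signs} with $t_k=kT/n$. Since $\E D_T=0$, there is
$\sigma\in\{-1,1\}^n$ with $\Pp(D_T\geq0,\ \zeta=\sigma)>0$. Let $\tau$ be
the first $t_k$ with $\zeta_k\neq\sigma_k$, or $T$ if there is none. Put
\[
Y'_t=-\frac1n\sum_{k=1}^n\sigma_kM^k_{t\wedge\tau}-\frac{(t-\tau)^+}{T}.
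\]
For $t\in(t_{k-1},t_k]$ with $t\leq\tau$, both $Y_t$ and $Y'_t$ lie in
$[-k/n,(2-k)/n]$. For $t>\tau$ we have $Y'_t=Y_t+2/n$. This gives the stated
bounds.

The process $Y'$ is a supermartingale starting at $0$, and a martingale up
to $\tau$. An optimal claim therefore satisfies $\E D'_\tau=0=\E Y'_\tau$,
so $D'_\tau=Y'_\tau$. On $\{\zeta=\sigma\}$ this reads $D'_T=-1$.
\end{proof}

\subsection{Combining the scales}

We next construct a stable optimal claim in the finite setting of
Section~3. Once its surplus has reached about $2^{-j}$, the claim can
afford to follow a regularization of $R$ with a somewhat smaller error.
Put
\[
b_j=10^{-4}j^{-2}2^{-j},\qquad j\geq1 .
\]

\begin{proposition}[Finite filtrations]\label{prop:finite}
Let $J\geq2$ and $\varepsilon=b_J/3$. To each $R\in\RR$ one can assign a
martingale $D(R)\geq R$ with $D_0(R)=R_0$, in such a way that $D(0)=0$ and
\begin{equation}\label{eq:finite}
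\|D_N(R^1)-D_N(R^0)\|_2\leq C\bigl(n^{5/2}\|R^1-R^0\|_*+2^{-n}\bigr),
\qquad1\leq n<J .
\end{equation}
\end{proposition}

\begin{proof}
Let $\pi_1,\dots,\pi_J$ be the functions on $[0,\infty)$ with
$\pi_j(2^{-i})=\ind_{\{i=j\}}$ for $1\leq i\leq J$ that are affine between
consecutive nodes and constant on $[0,2^{-J}]$ and on $[1/2,\infty)$. They
sum to $1$, at most two are nonzero at any point, and $\pi_j$ is
$2^{j+1}$-Lipschitz. For $j<J$, $\pi_j(x)>0$ implies $x>2^{-j-1}$. Hence
\begin{equation}\label{eq:afford}
\sum_{j<J}\pi_j(x)b_j\leq x .
\end{equation}

Call $(R,V^1,\dots,V^J)$ \emph{admissible} if $R\in\RR$, $V^J=R$, and each
$V^j$ is a supermartingale with $0\leq g^j:=R-V^j\leq b_j$. For such a
family, define the martingale $D$ recursively by
\begin{equation}\label{eq:D}
D_0=R_0,\qquad\Delta D_{k+1}=\sum_jp^j_k\,\partial V^j_{k+1},
\end{equation}
where $X=D-R$, $S_k=\max_{i\leq k}X_i\geq0$ and $p_k^j=\pi_j(S_k)$.
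We define $D(R)$ by choosing $V^j=\mathsf V_{b_j}(R)$ for $j<J$. Clearly
$D(0)=0$. Steps 1--3 apply to all admissible families.

\step{Step 1: Domination.}
Fix $k$ and choose, pathwise, $l\leq k$ with $X_l=S_k$. The weights are
constant from $l$ to $k$, and $\partial V^j\geq\Delta V^j$. Therefore
\[
X_k-X_l\geq\sum_j\pi_j(S_k)(g^j_l-g^j_k)\geq-S_k,
\]
by \eqref{eq:afford}. Thus $X_k\geq0$.

\step{Step 2: The drift at each scale.}
Since $S$ is nondecreasing and adapted, the sets
\[
I_j=\{k<N:S_k\in\operatorname{supp}\pi_j\},\qquad
I'_j=\{k<N:S_k\leq2^{1-j}\}
\]
are intervals, and $I_j\subset I_j'$ for $j\geq2$. By \eqref{eq:afford},
\[
\Delta X_{k+1}=\LL R_k-\sum_jp^j_k\,\partial g^j_{k+1}\leq\varepsilon+S_k .
\]
Writing $I_j'=\{k<\tau\}$, we deduce that
$X_\tau\leq2S_{\tau-1}+\varepsilon\leq5\cdot2^{-j}$. As $\LL R=-\LL X$ and
$X\geq0$, Lemma~\ref{lem:basic}(ii) gives
\begin{equation}\label{eq:drift}
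[\LL R]_{I'_j}\leq5\cdot2^{-j},\qquad[\LL R]_{I_j}\leq5\cdot2^{-j}.
\end{equation}
For $I_1$ we have used $[\LL R]\leq2$. Lemma~\ref{lem:basic}(iv) then yields
\begin{equation}\label{eq:energy}
[v(g^j)]_{I_j}\leq11\cdot10^{-4}j^{-2}4^{-j}.
\end{equation}

\step{Step 3: Stability of the recursion.}
Consider admissible families that depend in a Lipschitz way on
$s\in[0,1]$. The finitely many quantities above are Lipschitz in $s$, so
they are all differentiable at almost every $s\in(0,1)$. At such a point,
$\sum_j\dot p^j_k=0$ and $|\dot p_k^j|\leq2^{j+1}\dot X_k^*$, where
$\dot X^*_k=\max_{i\le k}|\dot X_i|$. Also $\dot p^j_k=0$ whenever
$p^j_k=0$, because the weights are nonnegative. From \eqref{eq:D},
\[
\Delta\dot D_{k+1}=\sum_jp_k^j\,\partial\dot V^j_{k+1}
-\sum_j\dot p^j_k\,\partial g^j_{k+1},
\]
and the last sum has at most two nonzero terms. Put
$Q_j=\E\sum_kp^j_kv_k(\dot V^j)$. Orthogonality of martingale increments
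gives
\[
\E\dot D_N^2\leq\|\dot R\|_*^2+2\sum_jQ_j
+\sum_j4^{j+2}\,\E\sum_{k\in I_j}(\dot X^*_k)^2v_k(g^j).
\]
By Lemma~\ref{lem:basic}(i) and \eqref{eq:energy}, the last term is at most
$\frac1{32}\|\dot X\|_*^2$. By Doob's inequality,
$\|\dot X\|_*^2\leq8\,\E\dot D_N^2+2\|\dot R\|_*^2$. Absorbing this term,
we obtain
\begin{equation}\label{eq:stab}
\E\dot D_N^2\leq C\Bigl(\|\dot R\|_*^2+\sum_jQ_j\Bigr).
\end{equation}

\step{Step 4: Choice of a path.}
Let $\delta=\|R^1-R^0\|_*$. Join the families defining $D(R^0)$ and
$D(R^1)$ as follows. Use the segment $R^s$, take
$V^j=\mathsf V_{b_j}(R^s)$ for $j\leq n$, and interpolate $V^j$ linearly
between its two endpoints for $j>n$. These families are admissible.
For $j\leq n$, Proposition~\ref{prop:smooth} and \eqref{eq:drift} give
$Q_j\leq Cj^4\delta^2$. Hence $\sum_{j\leq n}Q_j\leq Cn^5\delta^2$.

For $j>n$, the weight $p^j$ vanishes outside $I=I'_{n+1}$. Since
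$\LL R^s\geq s(1-s)(\LL R^0+\LL R^1)$, \eqref{eq:drift} implies
\[
[\LL R^0+\LL R^1]_I\leq\vartheta:=\frac{5\cdot2^{-n}}{s(1-s)} .
\]
Here $\dot V^j=\dot R-g^{j,1}+g^{j,0}$, where $g^{j,i}$ is the value of
$g^j$ at $s=i$. Lemma~\ref{lem:basic} gives
\[
\E\sum_Iv_k(\dot R)\leq\delta^2+2\vartheta\delta,\qquad
\E\sum_Iv_k(g^{j,i})\leq b_j^2+2b_j\vartheta .
\]
As $\sum_jp^j=1$, it follows that
$\sum_{j>n}Q_j\leq C(\delta+2^{-n})^2/(s(1-s))$. By \eqref{eq:stab},
\[
\|\dot D_N\|_2\leq Cn^{5/2}\delta+C\,\frac{\delta+2^{-n}}{\sqrt{s(1-s)}} .
\]
Integration over $s\in(0,1)$ proves \eqref{eq:finite}.
\end{proof}

\subsection{An almost Lipschitz selection}

It remains to remove the finiteness of the space and the restriction to
small increments. We reveal the information slowly, through noisy
observations that do not depend on the reward, and then take a weak limit.

\begin{theorem}[Almost Lipschitz selection]\label{thm:upper}
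Let $(\F_t)_{0\leq t\leq T}$ be any filtration satisfying the usual
conditions, with $\F_0$ trivial. To every optional process $Y$ with
$|Y|\leq1$ one can assign a martingale $\Phi(Y)\in\Stwo$ such that
\[
\Phi(Y)_\tau\geq Y_\tau\ \text{ for all stopping times }\tau,\qquad
\Phi(Y)_0=\sup_\tau\E Y_\tau,
\]
and \eqref{eq:upper} holds with a universal constant. Its right side is
read as $0$ when $\delta=0$.
\end{theorem}

\begin{proof}
Let $R(\sigma)=\esssup_{\tau\geq\sigma}\E[Y_\tau\mid\F_\sigma]$ be the
classical value family. It satisfies $|R(\sigma)|\leq1$,
$R(\sigma)\geq Y_\sigma$, and $\E[R(\tau)\mid\F_\sigma]\leq R(\sigma)$ for
$\sigma\leq\tau$. For a second reward $Y'$,
\begin{equation}\label{eq:snell}
|R(\sigma)-R'(\sigma)|\leq
\E\bigl[\esssup_\tau|Y_\tau-Y'_\tau|\bigm|\F_\sigma\bigr].
\end{equation}

\step{Step 1: A finite model with small increments.}
Fix $J\geq2$, put $\varepsilon=b_J/3$, and fix a finite set $P$ of pairs
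$(\tau,B)$, where $\tau$ is a stopping time and $B\in\F_\tau$. Let
$0=\tau_0\leq\dots\leq\tau_p$ be the increasing rearrangement of $0$ and
these stopping times. For $(\tau,B)\in P$, the events
\[
B_i=B\cap\{\tau=\tau_i\}\cap\{\tau\neq\tau_l\text{ for all }l<i\}
\in\F_{\tau_i}
\]
partition $B$.

Enlarge the space by independent uniform variables, independent of $\F_T$.
A \emph{test} of an event $A$ reveals whether a fresh uniform variable is
at most $\frac12+\frac\varepsilon4\ind_A$. We define a finite filtration
$(\G_k)$, with $\G_0$ trivial, and $\F_T$-measurable variables $\Xi_k$, in
stages $i=0,\dots,p$.

In stage $i$, first test each of the events $B_i$ a fixed number of times,
one test per step, while keeping $\Xi_k=R(\tau_i)$. Let $k_i$ be the time at
which these tests end. By the law of large numbers, we can take enough tests
that for each $B_i$ there is $\widehat B_i\in\G_{k_i}$ with
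\begin{equation}\label{eq:learn}
\Pp(B_i\mathbin{\triangle}\widehat B_i)\leq(J(p+1))^{-2}.
\end{equation}
Then, if $i<p$, take $\lceil2/\varepsilon\rceil$ steps without observations,
during which $\Xi_k$ moves linearly from $R(\tau_i)$ to $R(\tau_{i+1})$.
Throughout, $\G_k$ is generated by the test results so far. It does not
depend on $Y$.

We claim that $\widehat R_k=\E[\Xi_k\mid\G_k]$ belongs to $\RR$. During a
step without observation, $\G_k$ is contained in the $\sigma$-field
generated by $\F_{\tau_i}$ and the uniform variables. So $\widehat R$
decreases, by at most $\varepsilon$. A test is a martingale step. On an atom
$A'$ of $\G_k$, a given outcome changes $\E[\Xi_k\mid A']$ to
$\E[\Xi_kq\mid A']/\E[q\mid A']$, where $q$ is the probability of that
outcome given $\F_T$. Since $q\geq1/4$ and $q$ ranges in an interval of
length $\varepsilon/4$, the change is at most $\varepsilon$. This proves the
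claim.

Moreover, $\widehat R_0=R(0)$. By \eqref{eq:snell} and two applications of
Doob's inequality,
$\|\widehat R-\widehat R'\|_*\leq4\|Y-Y'\|_{\Stwo}$.

\step{Step 2: Approximate claims.}
Apply Proposition~\ref{prop:finite} on the atoms of the last $\sigma$-field
$\G_N$. Put $D=D(\widehat R)$ and $H^{P,J}(Y)=\E[D_N\mid\F_T]$. Then
$\E H^{P,J}(Y)=R(0)$ and
\begin{equation}\label{eq:H}
\|H^{P,J}(Y)-H^{P,J}(Y')\|_2\leq
C\bigl(n^{5/2}\|Y-Y'\|_{\Stwo}+2^{-n}\bigr),\qquad1\leq n<J .
\end{equation}
Taking $R^0=0$ and $n=1$ in \eqref{eq:finite} also shows that
$\|H^{P,J}(Y)\|_2\leq\|D_N\|_2\leq C$. For $(\tau,B)\in P$,
\[
\E\bigl[(D_N-R(\tau_i))\ind_{\widehat B_i}\bigr]
=\E\bigl[(D_{k_i}-\widehat R_{k_i})\ind_{\widehat B_i}\bigr]\geq0 .
\]
Replace $\widehat B_i$ by $B_i$, using \eqref{eq:learn} and Cauchy--Schwarz,
and sum over $i$. Since $R(\tau_i)\geq Y_\tau$ on $B_i$, we obtain
\begin{equation}\label{eq:almost}
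\E\bigl[(H^{P,J}(Y)-Y_\tau)\ind_B\bigr]\geq-C/J .
\end{equation}

\step{Step 3: Passage to the limit.}
Order the pairs $(P,J)$ by inclusion of $P$ and by the size of $J$. The maps
$H^{P,J}$ form a net in a product, indexed by the rewards, of weakly compact
balls of $L^2(\F_T)$. By Tychonoff's theorem, a subnet converges weakly for
all $Y$ at once. Call the limit $H(Y)$, and let $\Phi(Y)$ be the
c\`adl\`ag martingale with this terminal value.

Then $\Phi(Y)_0=R(0)$. Every pair $(\tau,B)$ eventually belongs to $P$, so
\eqref{eq:almost} gives $\Phi(Y)_\tau\geq Y_\tau$. By weak lower
semicontinuity of the norm, $H$ satisfies \eqref{eq:H} for every $n\geq1$.
If $\delta=\|Y-Y'\|_{\Stwo}>0$, choose $n=\lceil\log_2(4/\delta)\rceil$; if
$\delta=0$, let $n\to\infty$. Doob's inequality now gives \eqref{eq:upper}.
\end{proof}

\begin{remark}
Since $\|\cdot\|_{\Stwo}\leq\|\cdot\|_\infty$, Theorems~\ref{thm:lower}
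and~\ref{thm:upper} show that, for $f=0$ in a Brownian--Poisson filtration
and for $\alpha>0$, the optional rewards bounded by one admit a selection
that is $\alpha$-H\"older from $\Stwo$ to $\Stwo$ if and only if $\alpha<1$.
\end{remark}

\end{document}
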